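\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf E}
\newcommand{\ii}{\mathrm i}
\newcommand{\fz}{f_{{\bf z},\lambda,q}}
\newcommand{\fx}{f_{\bf x}}
\newcommand{\Ez}{\mathcal E_{\bf z}}

\begin{document}

\title{An elementary proof of the learning rates of $l^q$ coefficient
regularization with Gaussian kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalizing the $l^q$ size of the coefficients is a common way to
regularize a kernel expansion. A theorem of Lin, Zeng, Fang and Xu states
that, for the Gaussian kernel, every $0<q<\infty$ gives the minimax
learning rate up to an arbitrarily small loss in the exponent. How much
machinery does this fact need? We give a short, self-contained proof that
treats all $q$ at once. It uses no reproducing kernel Hilbert space, no
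modulus of smoothness and no concentration theorem for empirical
processes. The main point is that, on any sample, a smooth function is
well fitted by a Gaussian expansion whose coefficients are all of
polylogarithmic size. The proof also reduces the loss in the rate to a
power of a logarithm, and it avoids two invalid steps of the original
argument.
\end{abstract}

\section{Introduction}

A kernel method learns a function from samples $(x_i,y_i)_{i=1}^m$ by
combining the $m$ kernel functions centered at the inputs. Wu and Zhou
\cite{Wu2008} proposed to work directly in the span of these functions,
called the sample dependent hypothesis space (SDHS), and to penalize the
coefficients. For the Gaussian kernel
$$
 G_\sigma(x,x'):=\exp\{-|x-x'|^2/\sigma^2\},
$$
where $|\cdot|$ is the Euclidean norm, the $l^q$ regularizer is
$\fz=\sum_{i=1}^ma_iG_\sigma(x_i,\cdot)$, with $a\in\mathbf R^m$ any
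minimizer of
\begin{equation}\label{alg}
 \frac1m\sum_{j=1}^m\Big(y_j-\sum_{i=1}^ma_iG_\sigma(x_i,x_j)\Big)^2
 +\lambda\sum_{i=1}^m|a_i|^q .
\end{equation}

\subsection{Problem setting}

The exponent $q$ affects how sparse $\fz$ is and how hard it is to
compute. According to Lin, Zeng, Fang and Xu \cite[Theorem 1]{Lin2014},
it has essentially no effect on the worst case learning rate. Their
argument passes through the reproducing kernel Hilbert space (RKHS) of
$G_\sigma$, imports several substantial theorems, and ends with three
cases for $q$. We look for a direct proof in which the reason for the
irrelevance of $q$ is visible.

\subsection{Related work and our contribution}

Coefficient regularization was analyzed for $1\le q\le2$ in
\cite{Tong2010} and for $0<q\le1$ in \cite{Shi2019}. Rates independent of
$q$ were obtained for a specially constructed kernel in \cite{Lin2013}.
For the Gaussian kernel with the RKHS norm as penalty, almost optimal
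rates are due to Eberts and Steinwart \cite{Eberts2011}, and Hamm and
Steinwart \cite{Hamm2021} obtained them with a loss of only
$\log^{d+1}m$. For the theorem of \cite{Lin2014} itself, we know of no
argument other than the original one.

We prove that theorem for the same estimator, under the same assumptions
and with the same parameters. The irrelevance of $q$ comes from two
bounds. The coefficients of $\fz$ are at most a power of $m$, and only the
logarithm of this bound enters the sample error. The SDHS also contains a
good competitor whose coefficients are at most a power of $\log m$, so its
penalty is negligible for every $q$. Besides calculus and linear algebra,
the tools are Cauchy's estimates, the Gaussian tail bound, Markov's
inequality and Hoeffding's lemma.

\subsection{Organization}

Section \ref{sec:main} fixes the setting, states the theorem and compares
the proof with earlier work. Section \ref{sec:proof} contains the whole
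proof.

\section{Generalization capability of $l^q$ coefficient
regularization}\label{sec:main}

\subsection{A short review of the setting}

Let $\mathbf I^d=[0,1]^d$, and let ${\bf z}=(x_i,y_i)_{i=1}^m$ be
independent draws from a distribution $\rho$ on
$\mathbf I^d\times[-M,M]$. Nothing is assumed about the marginal $\rho_X$.
The generalization error and the empirical error of $f$ are
$$
 \mathcal E(f):=\int(y-f(x))^2d\rho,\qquad
 \Ez(f):=\frac1m\sum_{i=1}^m(y_i-f(x_i))^2 .
$$
The regression function $f_\rho(x):=\int y\,d\rho(y|x)$ maps $\mathbf I^d$
into $[-M,M]$. With $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$, one has
$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$. We write
$\|\cdot\|_\infty$ for the supremum norm on $\mathbf I^d$,
$|\cdot|_\infty$ for the maximum norm of a vector, and $\pi_Mt$ for the
point of $[-M,M]$ nearest to $t$.

\subsection{Learning rate analysis}

For $r,c_0>0$, put $u=\lceil r\rceil-1$. The class $\mathcal F^{r,c_0}$
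consists of the functions on $\mathbf I^d$ whose partial derivatives of
order $u$ exist and satisfy
$|\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0|x-x'|^{r-u}$.

\begin{theorem}\label{main}
Let $r,c_0>0$, $0<q<\infty$, $\delta\in(0,1)$ and
$f_\rho\in\mathcal F^{r,c_0}$. Suppose that
$$
 \sigma=m^{-\frac1{2r+d}},\qquad M^2m^{-3}\le\lambda\le M^2m^{-2}.
$$
Then, with probability at least $1-\delta$,
\begin{equation}\label{rate}
 \mathcal E(\pi_M\fz)-\mathcal E(f_\rho)\le
 C\Big(m^{-\frac{2r}{2r+d}}\log^{d+1}(6m)+\frac1m\log\frac2\delta\Big),
\end{equation}
where $C$ depends only on $d,r,c_0,q$ and $M$. In particular, for every
$\varepsilon>0$,
\begin{equation}\label{oldrate}
 \mathcal E(\pi_M\fz)-\mathcal E(f_\rho)\le
 C_\varepsilon\log\frac4\delta\;m^{-\frac{2r-\varepsilon}{2r+d}},
\end{equation}
where $C_\varepsilon$ depends only on the same quantities and on
$\varepsilon$.
\end{theorem}

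\subsection{Remarks}

Two remarks relate Theorem \ref{main} to the statement in \cite{Lin2014}.
Neither is used in the proof.

\subsubsection{The regularization parameter}

Once its exponents are simplified, the choice in \cite{Lin2014} is
$\lambda=M^2m^{-3+q/2}$ for $q\le2$ and $\lambda=M^2m^{-2}$ for $q>2$.
Both values lie in our range, so (\ref{oldrate}) contains
\cite[Theorem 1]{Lin2014}.

\subsubsection{The learning rate and the constant}

No estimator improves on the rate $m^{-2r/(2r+d)}$ uniformly over
$\mathcal F^{r,c_0}$; see \cite[Chapter 3]{Gyorfi}. The statement in
\cite{Lin2014} does not list $\varepsilon$ among the arguments of its
constant, although the constant in the proof depends on $\varepsilon$
through two auxiliary exponents. The following example shows that this
dependence is necessary.

Take $d=M=1$, $q=2$ and $\lambda=m^{-2}$. If $C_\varepsilon$ were
independent of $\varepsilon$, then letting $\varepsilon\downarrow0$ and
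integrating the tail would give
$\E\|\pi_M\fz-f_\rho\|_\rho^2\le C'/(m\sigma)$ for all $m$ and all
admissible $\rho$. Fix an integer $k>2C'$. Let $x$ be uniform on the points
$t_j=j\sigma/k$, $1\le j\le n:=\lfloor k/\sigma\rfloor$, and let $y$ be an
independent fair sign, so that $f_\rho=0$. Put
$\Gamma=(G_\sigma(t_j,t_l))_{j,l}$ and $\theta\sim N(0,2/k^2)$. The density
of $\theta$ is bounded below on $[-\pi,\pi]$, so Parseval's identity gives
$a^T\Gamma a=\E|\sum_ja_je^{\ii j\theta}|^2\ge\kappa|a|^2$, where
$\kappa>0$ depends only on $k$.

Let $m_j$ be the number of samples at $t_j$ and $\bar y_j$ their mean
label. By the Chernoff bound, with probability tending to one, all $m_j$
are at least $m/(2n)$. On this event the SDHS contains a function $h$ with
$h(t_j)=\bar y_j$ whose squared coefficients sum to at most $n/\kappa^2$.
Comparing with $h$ in (\ref{alg}) yields
$$
 \frac12\|\pi_M\fz-h\|_\rho^2\le\sum_j\frac{m_j}m(\fz(t_j)-\bar y_j)^2
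 =\Ez(\fz)-\Ez(h)\le\frac n{\kappa^2m^2}.
$$
Given the inputs, $\|h\|_\rho^2$ has mean $\frac1n\sum_jm_j^{-1}\ge n/m$.
Hence $\E\|\pi_M\fz\|_\rho^2\ge(k/2-o(1))/(m\sigma)$, a contradiction.

\subsection{Comparisons}

We first compare the two proofs and then record where our ingredients come
from.

\subsubsection{The original proof}

Numbers refer to the corrected arXiv version of \cite{Lin2014}. That proof
extends $f_\rho$ by reflection, approximates it by means of moduli of
smoothness, and takes an RKHS norm bound from \cite{Eberts2011}. Here one
application of Taylor's formula suffices. Its sample error rests on the
empirical covering numbers of the Gaussian RKHS \cite{Steinwart2007} and on
a localized concentration theorem for empirical processes. Here it is a
union bound over an explicit finite set.

Two of the original steps also fail as written. Lemma 1(iii) there says
that reflection does not increase the modulus of smoothness. However,
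$f(x)=x$ has vanishing second differences and its reflection $|x|$ does
not. Next, for $q>2$, the proof of Proposition 5 there uses
$\sum_i|b_i|^q\le m(\frac1m\sum_ib_i^2)^{q/2}$, which is false for
$b=(1,0,\dots,0)$ when $m>1$. With the valid inequality
$\sum_i|b_i|^q\le(\sum_ib_i^2)^{q/2}$, that argument bounds the hypothesis
error by a multiple of $m^{q/2-2}$, which does not tend to zero when
$q\ge4$. We need no extension of $f_\rho$, and we bound $\max_i|b_i|$
directly.

\subsubsection{Origins of the ingredients}

The split into approximation, sample and hypothesis errors follows
\cite{Wu2008}. Comparing with a ridge regression solution, whose
coefficients equal its residuals, is the device of
\cite{Tong2010,Lin2014}. We apply it to noise-free values in place of the
labels. Blending Taylor polynomials by a partition of unity goes back to
Whitney \cite{Whitney1934}; see also \cite{Farwig1986}. Rounding Taylor
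coefficients is the method of Kolmogorov and Tikhomirov \cite{KT1959}, used
for Gaussian kernels in \cite{Vaart2009}. The union bound for the squared
loss is standard \cite{Barron1991,Cucker2002}.

Lemma \ref{decay} adapts the exponential weights of Combes and Thomas
\cite{Combes1973}. We have not seen it in this form. The classical decay
rates for inverse matrices \cite{Demko1984} deteriorate with the condition
number, which here can be of order $m$. The uniform error bounds of Hou and
Li \cite{Hou2026} for Gaussian ridge regression assume an input density
bounded above and below. Lemma \ref{decay} holds for arbitrary points.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Throughout, $L:=\log(6m)>1$, and $C$ denotes constants that depend only on
$d,r,c_0,q$ and $M$.

\subsection{Error decomposition}

For $c\in D:=[-1,2]^d$, let $T_c$ be the Taylor polynomial of $f_\rho$ of
degree $u$ at the point $c^*\in\mathbf I^d$ nearest to $c$. For $c\notin D$,
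let $T_c=0$. The measure $d\mu(c):=(\sqrt\pi\sigma)^{-d}dc$ on $\mathbf R^d$
satisfies $\int G_\sigma(x,c)\,d\mu(c)=1$ for every $x$. Define
$$
 f_0(x):=\int T_c(x)G_\sigma(x,c)\,d\mu(c).
$$
The matrix $A:=(G_\sigma(x_i,x_j))_{i,j=1}^m$ is positive semidefinite, so
we may set
$$
 b:=(I+A)^{-1}(f_0(x_i))_{i=1}^m,\qquad
 \fx:=\sum_{i=1}^mb_iG_\sigma(x_i,\cdot).
$$
Then $f_0(x_i)-\fx(x_i)=b_i$. The numbers $e_i:=f_\rho(x_i)-\fx(x_i)$ depend
on the inputs but not on the labels. The approximation error and the
hypothesis error are
$$
 \mathcal D:=\|f_0-f_\rho\|_\infty^2,\qquad
 \mathcal P:=\frac1m\sum_{i}b_i^2+\lambda\sum_{i}|b_i|^q,
$$
and the two parts of the sample error are
$$
 \mathcal S_1:=\Ez(\fx)-\Ez(f_\rho)-\frac2m\sum_{i}e_i^2,\qquad
 \mathcal S_2(f):=\mathcal E(f)-\mathcal E(f_\rho)-2\{\Ez(f)-\Ez(f_\rho)\}.
$$

\begin{proposition}\label{decomp}
$\mathcal E(\pi_M\fz)-\mathcal E(f_\rho)\le
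8\mathcal D+2\mathcal S_1+\mathcal S_2(\pi_M\fz)+8\mathcal P$.
\end{proposition}

\begin{IEEEproof}
Clipping does not increase $\Ez$, and $b$ is a competitor in (\ref{alg}).
Hence
$$
 \Ez(\pi_M\fz)-\Ez(f_\rho)\le
 \mathcal S_1+\frac2m\sum_ie_i^2+\lambda\sum_i|b_i|^q .
$$
Multiply by $2$, add $\mathcal S_2(\pi_M\fz)$, and use
$e_i^2\le2\mathcal D+2b_i^2$.
\end{IEEEproof}

\subsection{Approximation error estimation}

\begin{proposition}\label{approx}
We have $\mathcal D\le C\sigma^{2r}$. Moreover, for every $c$, the
coefficients of the polynomial $w\mapsto T_c(c+\sigma w)$ are bounded by $C$.
\end{proposition}

\begin{IEEEproof}
For all $x\in\mathbf I^d$ and $c\in\mathbf R^d$,
\begin{equation}\label{taylor}
 |T_c(x)-f_\rho(x)|\le C|x-c|^r .
\end{equation}
For $c\in D$ this is Taylor's formula, since $|x-c^*|\le|x-c|$. For
$c\notin D$ it holds because $|f_\rho(x)|\le M$ and $|x-c|>1$. Therefore
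$$
 |f_0(x)-f_\rho(x)|\le C\int|x-c|^rG_\sigma(x,c)\,d\mu(c)\le C\sigma^r .
$$
By (\ref{taylor}), $\|T_c\|_\infty\le C$ for $c\in D$. All norms on the
polynomials of degree at most $u$ are equivalent, so the coefficients of
$T_c$ are bounded by $C$. The second claim follows because $D$ is bounded and
$\sigma\le1$.
\end{IEEEproof}

\subsection{Sample error estimation}

\begin{proposition}\label{s1}
With probability at least $1-\delta/2$, we have
$\mathcal S_1\le\frac{2M^2}m\log\frac2\delta$.
\end{proposition}

\begin{IEEEproof}
With $\eta_i:=y_i-f_\rho(x_i)$, we have
$m\mathcal S_1=\sum_i(2e_i\eta_i-e_i^2)$. Condition on the inputs. The $e_i$
are then fixed, and the $\eta_i$ are independent, centered and confined to
intervals of length $2M$. Hoeffding's lemma \cite{Hoeffding1963} says that
$\E e^{s\eta_i}\le e^{s^2M^2/2}$ for all real $s$. Taking $s=e_i/M^2$ gives
$\E\exp\{m\mathcal S_1/(2M^2)\}\le1$. Now apply Markov's inequality.
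\end{IEEEproof}

To bound $\mathcal S_2$, we round the estimator to a finite set of functions.

\begin{lemma}\label{net}
There is a nonrandom set $\mathcal N$ of measurable functions
$\mathbf I^d\to[-M,M]$, with $\log|\mathcal N|\le C\sigma^{-d}L^{d+1}$, such
that for every sample some $g\in\mathcal N$ satisfies
$\|\pi_M\fz-g\|_\infty\le C/m$.
\end{lemma}

\begin{IEEEproof}
Comparing with the zero vector in (\ref{alg}) gives
$\lambda\sum_i|a_i|^q\le M^2$, so $\sum_i|a_i|\le R:=m^{1+3/q}$. Split
$\mathbf I^d$ into $\lceil1/\sigma\rceil^d$ equal cubes. In a cube with center
$c$, write $x=c+\sigma w$, so that $|w|_\infty\le1/2$. Since
$|e^{-z^2}|\le e^{(\operatorname{Im}z)^2}$ for complex $z$, the entire
function $w\mapsto\fz(c+\sigma w)$ is bounded by $e^dR$ on the unit polydisc.
By Cauchy's estimates, its Taylor coefficients at $0$ obey the same bound.

Let $k=\lceil\log_2(2mR)\rceil\le CL$. Discard the monomials in which some
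exponent is at least $k$, and round the other $k^d$ coefficients toward zero
to multiples of $1/m$. On the cube, this changes the function by at most
$e^dR\,d\,2^{d-k}+2^d/m\le C/m$. Do this on every cube and apply $\pi_M$. The
result lies in a fixed set of at most
$(2e^dRm+1)^{k^d\lceil1/\sigma\rceil^d}$ functions.
\end{IEEEproof}

\begin{proposition}\label{s2}
With probability at least $1-\delta/2$,
$$
 \mathcal S_2(\pi_M\fz)\le\frac Cm\Big(\sigma^{-d}L^{d+1}+\log\frac2\delta\Big).
$$
\end{proposition}

\begin{IEEEproof}
Fix $g\in\mathcal N$ and put $\zeta:=\{(y-g(x))^2-(y-f_\rho(x))^2\}/(32M^2)$.
Then $|\zeta|\le|g(x)-f_\rho(x)|/(8M)\le1$ and
$\E\zeta=\|g-f_\rho\|_\rho^2/(32M^2)$, so $\E\zeta^2\le\frac12\E\zeta$. It
follows that
$$
 \E e^{-\zeta}\le1-\E\zeta+\E\zeta^2\le e^{-\E\zeta/2}.
$$
By independence, $\E\exp\{m\mathcal S_2(g)/(64M^2)\}\le1$. Markov's inequality
and a union bound show that, with probability at least $1-\delta/2$,
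$$
 \max_{g\in\mathcal N}\mathcal S_2(g)\le\frac{64M^2}m\log\frac{2|\mathcal N|}\delta .
$$
Finally, $|\mathcal S_2(f)-\mathcal S_2(g)|\le12M\|f-g\|_\infty$ for functions
bounded by $M$, so Lemma \ref{net} gives the claim.
\end{IEEEproof}

\subsection{Hypothesis error estimation}

The function $f_0$ is an integral of bumps, each a polynomial times a
Gaussian. The next lemma shows that the coefficients needed to fit one bump
decay exponentially away from its center. Write $\gamma(w):=e^{-|w|^2}$.

\begin{lemma}\label{decay}
Let $w_1,\dots,w_m\in\mathbf R^d$, and let $p$ be a real polynomial of degree
at most $u$ with coefficients bounded by $B$. If $\beta\in\mathbf R^m$
satisfies
\begin{equation}\label{system}
 \beta_j+\sum_{l=1}^m\gamma(w_j-w_l)\beta_l=p(w_j)\gamma(w_j),\qquad 1\le j\le m,
\end{equation}
then $\sum_j\beta_j^2\,e^{2|w_j|_\infty/\sqrt L}\le CB^2$.
\end{lemma}

\begin{IEEEproof}
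Let $t\in\mathbf R^d$ have length $1/(2\sqrt L)$, and put
$v_j:=e^{2t\cdot w_j}\beta_j$. It is enough to prove $|v|^2\le CB^2$, since we
can then sum over the $2d$ choices of $t$ along the coordinate axes.

Multiply (\ref{system}) by $e^{2t\cdot w_j-|t|^2}v_j$ and sum over $j$. As
$e^{2t\cdot w-|t|^2}\gamma(w)=\gamma(w-t)$, this gives
\begin{equation}\label{energy}
 e^{-|t|^2}|v|^2+\sum_{j,l}v_jv_l\,\gamma(w_j-w_l-t)
 =\sum_jv_j\,p(w_j)\gamma(w_j-t).
\end{equation}
For $\xi\sim N(0,2I_d)$ we have $\gamma(w)=\E e^{\ii\xi\cdot w}$. The
derivatives $\partial^\alpha\gamma(w)=\E[(\ii\xi)^\alpha e^{\ii\xi\cdot w}]$ of
order at most $u$ form a basis of the products of $\gamma$ with polynomials of
degree at most $u$. Since $|t|\le1$, there is thus a polynomial $Q$ with
$$
 p(w+t)\gamma(w)=\E[Q(\xi)e^{\ii\xi\cdot w}],\qquad\E|Q(\xi)|^2\le CB^2 .
$$
In terms of $V:=\sum_jv_je^{\ii\xi\cdot w_j}$, equation (\ref{energy}) becomes
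$$
 e^{-|t|^2}|v|^2+\E\big[\cos(\xi\cdot t)|V|^2\big]
 =\E\big[Q(\xi)e^{-\ii\xi\cdot t}V\big]\le CB^2+\tfrac12\E|V|^2 .
$$
The cosine exceeds $\frac12$ unless $|\xi\cdot t|>1$. This event has
probability at most $2e^{-L}=1/(3m)$, because $\xi\cdot t\sim N(0,1/(2L))$.
Also $|V|^2\le m|v|^2$ and $e^{-|t|^2}\ge\frac34$. Hence
$$
 \tfrac34|v|^2\le CB^2+\E\big[(\tfrac12-\cos(\xi\cdot t))|V|^2\big]
 \le CB^2+\tfrac32\cdot\tfrac1{3m}\cdot m|v|^2=CB^2+\tfrac12|v|^2,
$$
as required.
\end{IEEEproof}

\begin{proposition}\label{hyp}
For every sample, $\max_i|b_i|\le CL^{d/2}$ and
$\sum_ib_i^2\le C\sigma^{-d}L^{d/2}$. Consequently,
$$
 \mathcal P\le\frac Cm\big(\sigma^{-d}L^{d/2}+L^{qd/2}\big).
$$
\end{proposition}

\begin{IEEEproof}
By linearity, $b=\int_D\beta(c)\,d\mu(c)$, where
$\beta(c):=(I+A)^{-1}(T_c(x_i)G_\sigma(x_i,c))_{i=1}^m$. The vector $\beta(c)$
solves (\ref{system}) with $w_i=(x_i-c)/\sigma$ and $p(w)=T_c(c+\sigma w)$. Put
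$\omega_i(c):=\exp\{|x_i-c|_\infty/(\sigma\sqrt L)\}$. Lemma \ref{decay} and
Proposition \ref{approx} give $\sum_i\omega_i(c)^2\beta_i(c)^2\le C$, and a
change of variables gives
$\int\omega_i^{-2}d\mu\le\int\omega_i^{-1}d\mu\le CL^{d/2}$. Thus
$$
 |b_i|\le C\int\omega_i^{-1}d\mu\le CL^{d/2},
$$
and, by the Cauchy--Schwarz inequality,
$$
 \sum_ib_i^2\le\sum_i\int\omega_i^{-2}d\mu\int_D\omega_i^2\beta_i^2\,d\mu
 \le CL^{d/2}\mu(D)\le C\sigma^{-d}L^{d/2}.
$$
The bound on $\mathcal P$ follows from $\lambda\le M^2m^{-2}$.
\end{IEEEproof}

\subsection{Learning rate analysis}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
By Propositions \ref{decomp}--\ref{hyp}, with probability at least $1-\delta$,
$$
 \mathcal E(\pi_M\fz)-\mathcal E(f_\rho)\le C\sigma^{2r}
 +\frac Cm\Big(\sigma^{-d}L^{d+1}+L^{qd/2}+\log\frac2\delta\Big).
$$
Here $\sigma^{2r}=\sigma^{-d}/m=m^{-2r/(2r+d)}$, and $L^{qd/2}\le C\sigma^{-d}$
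because $\sigma^{-d}$ is a positive power of $m$. This proves (\ref{rate}).
Since $L^{d+1}\le C_\varepsilon m^{\varepsilon/(2r+d)}$, (\ref{oldrate}) follows.
\end{IEEEproof}

\end{document}
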